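# Minimaxity and Admissibility of Bayes Predictive Densities Under S-Hellinger Distances: An Exact Condition on Dimension and Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian estimation of the density of $Y\sim q(y-\theta)$ from $X\sim p(x-\theta)$ in $\mathbb R^d$ under the S-Hellinger distances, which range from squared Hellinger distance ($\alpha=0$) to integrated squared error ($\alpha=1$). The density $p$ is any bounded scale mixture of normals, with no moment assumption. The density $q$ satisfies a mixture and tail condition met by all normal and Student densities. For $0<\alpha<1$, estimates of total mass less than one are allowed. For each $s\ge0$, we prove that some prior distribution with a finite moment of order $s$ has a minimax Bayes predictive density if and only if $d>4+s$ and $E|X-\theta|^{1+s}<\infty$. In particular, proper Bayes minimax predictive densities exist exactly when $d\ge5$ and the observation has a mean. For a Cauchy observation there are none, in any dimension. When the mean exists, we also construct admissible minimax estimators in every dimension $d\ge3$.

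**Key words:** S-Hellinger distances, Minimaxity, Admissibility, Proper Bayes, Scale mixtures of normals, Predictive density estimation.

**AMS 2010 Mathematics Subject Classification:** 62C20, 62C15, 62C10, 62H12.

## 1. Introduction

Let $X\sim p(x-\theta)$ and $Y\sim q(y-\theta)$ be independent vectors in $\mathbb R^d$, with $p,q$ known and $\theta$ unknown. An estimate $\hat q(y|x)$ of the density of $Y$ is judged by the S-Hellinger distance of Ghosh et al. (2017),

$$D_\alpha(\theta,\hat q)=\frac1\beta\int_{\mathbb R^d}\big(\hat q^{\beta}(y|x)-q^{\beta}(y-\theta)\big)^2dy,\qquad \beta=\frac{1+\alpha}2,\quad 0\le\alpha\le1. \tag{1}$$

Its risk is $R(\theta,\hat q)=E_\theta D_\alpha$. The benchmark is the minimum risk equivariant (MRE) estimator, which is minimax with constant risk.

Kubokawa et al. (2015) improved on the MRE estimator for $\alpha=1$ and $d\ge3$, for normal models and scale mixtures of normals. Ommane and Ouassou (2019) studied the normal model for all $\alpha$ and left scale mixtures open. In both papers the improvement comes from recentring the benchmark at a shrinkage estimate. This does not tell us which priors give minimax rules, or whether a probability distribution can do so.

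For a normal mean under quadratic loss, the last question has a classical answer: proper Bayes minimax estimators exist if and only if $d\ge5$ (Strawderman (1971, 1972), Brown (1971)). Maruyama (2003) and Fourdrinier et al. (2008) gave sufficient conditions for minimaxity of Bayes estimators in certain scale mixtures, and Bhagwat et al. (2026) treated several shrinkage targets. For normal prediction under Kullback–Leibler loss, minimax Bayes rules are due to Komaki (2001) and George et al. (2006). For normal prediction under Hellinger loss, Maruyama et al. (2019) proved that the harmonic prior gives a minimax rule when $d\geq3$ and $\sigma_x^2/\sigma_y^2\le(d+2)/d$.

We determine when proper Bayes minimax rules exist under (1), and how many moments their priors can have. Under the assumptions and conventions of Section 2, a probability distribution with a finite moment of order $s\geq 0$ and a minimax Bayes rule exists if and only if

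$$d>4+s\qquad\text{and}\qquad E|X-\theta|^{1+s}<\infty .$$

Necessity is proved for arbitrary priors, without symmetry or smoothness. The second condition is a separate obstruction, which no increase in dimension removes. It is not needed for finiteness of the risk, since every Bayes rule here has bounded loss.

Section 2 derives the Bayes rules and a risk identity. Section 3 constructs minimax priors, bounds their tails from below, and combines the two results in Theorem 4. Section 4 concludes, and the Appendix contains two longer proofs.

## 2. Bayes, best equivariant and minimax estimation for scale mixtures of normals

Call a function a *Gaussian mixture* if it has the form $\int e^{-t|u|^2}H(dt)$, where $H$ is a finite nonzero measure on $(0,\infty)$. It need not be integrable. We assume throughout:

**(A1)** $p$ is a Gaussian mixture, that is, a bounded scale mixture of normal densities.

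**(A2)** $f=q^\beta$ is a Gaussian mixture, and $\int|y|^\varepsilon q(y)\,dy<\infty$ for some $\varepsilon>0$.

An estimate $\hat q(\cdot|x)$ is nonnegative. Its integral is one if $\alpha\in\{0,1\}$, and at most one if $0<\alpha<1$ (see Remark 1).

**Example 1.** Condition (A2) holds for every $\alpha$ if $q$ is spherical normal, Student with any degrees of freedom, or proportional to $\exp(-|y|^a)$ with $0<a\le2$. For $\alpha=1$, it holds for every bounded scale mixture of normals with a moment of some positive order.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb R^d)$, and $p(t)$ for the value of a radial function at radius $t$. Positive constants $c,C$ may change from line to line. Let $U=\theta-X\sim p$, and put

$$\Phi(u)=f(\cdot-u),\qquad \mu=E\Phi(U),\qquad Z(u)=\Phi(u)-\mu,\qquad k=f*f,$$

$$e_i^\ell=E[U_i\Phi(U);|U|\le\ell],\qquad \lambda(R)=E\min(1,|U|/R).$$

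Thus $\langle\Phi(u),\Phi(u')\rangle=k(u-u')$. When $E|U|<\infty$, we write $e_i=e_i^\infty$. The function $\lambda(R)$ decreases to zero, while $R\lambda(R)$ increases to $E|U|$.

**Lemma 1.**

*(a) The density $p$ is positive, radially decreasing and smooth off the origin. Moreover,*
$$p(u)\le C|u|^{-d}P(|U|\ge|u|/2),\qquad |u|\,|\nabla p(u)|\le Cp(u/2).$$

*(b) The function $k$ is positive and radially decreasing, with $|\nabla k(u)|\le k(0)/|u|$. The Fourier transform of $f$ is at least $ce^{-C|\xi|^2}$ almost everywhere.*

*(c) There is $\gamma>0$ such that $\|f*h\|\le C\ell^{-\gamma}$ whenever $\ell\ge1$, $\|h\|_1\le1$ and $\|h\|_\infty\le\ell^{-d}$.*

*(d) If $E|U|<\infty$, then $\langle e_i^\ell,\mu\rangle=0$, $\langle e_i,e_j\rangle=I\delta_{ij}$ with $I>0$, and $\|e_i-e_i^\ell\|\le C\ell^{-\gamma}$ for $\ell\geq1$.*

**Proof.** The first bound in (a) follows from monotonicity, and the second holds for each Gaussian component.

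Since $f^2\le Cq$, we have $f\in L^2$, and $k$ is a Gaussian mixture with total weight $k(0)$. Its gradient bound again holds for each component. Restricting the mixing measure of $f$ to increasing compact subintervals of $(0,\infty)$ gives positive, increasing Fourier transforms. This proves (b).

Next, $k(t)\le2\|f\|\,\|f1_{\{|y|\ge t/2\}}\|\le Ct^{-\varepsilon/2}$. Splitting $\iint h(u)h(u')k(u-u')\,du\,du'$ at $|u-u'|=t$ gives $\|f*h\|^2\le k(t)+Ct^d\ell^{-d}$. Take $t=\sqrt\ell$ to obtain (c).

The orthogonality relations in (d) follow from symmetry. Since $f$ is strictly decreasing, reflection in $\{u_1=0\}$ shows that $e_1>0$ on $\{y_1>0\}$, so $I>0$. Finally, $u_ip(u)1_{\{|u|>\ell\}}$ is bounded by $C\ell^{-d}$, by (a) and Markov's inequality. Apply (c). □

We describe an estimator with finite loss by a function $g:\mathbb R^d\to L^2$, defined through

$$\hat q^\beta(x+\cdot\,|x)=\begin{cases}\mu+g(x),&\alpha>0,\\ (\mu+g(x))/\|\mu\|,&\alpha=0.\end{cases}$$

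In the second case $\|\mu+g(x)\|=\|\mu\|$. Let $\kappa=1/\beta$ if $\alpha>0$, and $\kappa=2/\|\mu\|$ if $\alpha=0$.

**Proposition 1.** *For a prior $\pi$ with $p*\pi$ finite, put*

$$N(x)=\int p(\theta-x)\Phi(\theta-x)\,\pi(d\theta),\qquad m(x)=\begin{cases}(p*\pi)(x),&\alpha>0,\\ \|N(x)\|/\|\mu\|,&\alpha=0.\end{cases}$$

*The Bayes predictive density $\hat q_\pi$ corresponds to $g_\pi=N/m-\mu$, which is bounded uniformly in $x$ and $\pi$. If $\pi$ is finite, the Bayes risk of any $g$ exceeds that of $g_\pi$ by*

$$\kappa\int m(x)\|g(x)-g_\pi(x)\|^2dx. \tag{2}$$

*In particular, $\hat q_\pi$ is then essentially unique and admissible.*

**Proof.** For $\alpha>0$, this is the usual decomposition about a posterior mean. By Jensen's inequality, $\hat q_\pi$ is at most the posterior mean of $q(\cdot-\theta)$, with equality when $\alpha=1$. It is therefore a permitted estimate.

For $\alpha=0$, the loss is $4-2\kappa\langle\mu+g(x),\Phi(\theta-x)\rangle$. Since $\|\mu+g\|=\|\mu+g_\pi\|$, we have $2\langle g_\pi-g,N\rangle=m\|g-g_\pi\|^2$, which gives (2). □

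**Remark 1.** At $\alpha=0$ and $\alpha=1$ these are the known Bayes densities (Corcuera and Giummolè (1999), Kubokawa et al. (2015)). For $0<\alpha<1$, the minimizer has mass less than one unless $\pi$ is degenerate. Spreading the missing mass over a ball of volume $M$ changes $\hat q_\pi^\beta$ by at most $M^{-\alpha/2}$ in norm. The posterior loss over probability densities thus has the same infimum, which is not attained. In particular, the renormalized rule of Ommane and Ouassou (2019) does not attain it. This is why we allow mass less than one.

The flat prior gives $g=0$. We denote this estimator by $\hat q_{mre}$.

**Proposition 2.** *For an estimator with finite risk, $R(\theta,\hat q_{mre})-R(\theta,\hat q)=\kappa G(\theta)$, where*

$$G(\theta)=E\big[2\langle g(\theta-U),Z(U)\rangle-\|g(\theta-U)\|^2\big]. \tag{3}$$

*The estimator $\hat q_{mre}$ is best equivariant and minimax. Hence $\hat q$ is minimax if and only if $G\ge0$.*

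**Proof.** For $\alpha>0$, expand $\|Z(U)\|^2-\|g(X)-Z(U)\|^2$. For $\alpha=0$, use $2\langle g,\mu\rangle=-\|g\|^2$. An equivariant rule has constant $g$, and then $G=-\|g\|^2$.

For bounded $g$ and bounded, compactly supported $\rho$, Fubini's theorem gives

$$\int\rho G=\int\Big\{2\big\langle g(x),E[\rho(x+U)Z(U)]\big\rangle-\|g(x)\|^2E\rho(x+U)\Big\}dx. \tag{4}$$

Suppose $\inf G>0$. We may take $g$ bounded, since projecting $\hat q^\beta$ onto the ball of radius $\|f\|$ does not increase (1). As in Girshick and Savage (1951), take a wide uniform weight, $\rho=1_{B(0,R)}$. Since $EZ(U)=0$, the right side of (4) is at most $CR^d\lambda(R)=o(R^d)$, a contradiction. □

## 3. Minimax Bayes predictive densities

### 3.1. Bayes estimators that dominate the MRE estimator

For $A\ge1$, let $r(\theta)=(A^2+|\theta|^2)^{1/2}$. The leading term in the next proposition is the expression of Stein (1981). Its appearance for other losses is suggested by the heuristics of Brown (1979) and by large-sample expansions such as Aslan (2006). Here we need a remainder that is uniform in $\theta$, for a fixed model with only one moment.

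**Proposition 3.** *Let $d\ge3$ and $E|U|<\infty$. Let $\pi_A(\theta)=w(r(\theta))$, where $w$ is positive, decreasing and smooth on $[1,\infty)$. Suppose that*

$$|r^iw^{(i)}(r)|\le Cw(r),\qquad i=1,2,3, \tag{5}$$

$$\lim_{A\to\infty}\ \sup_x\ \frac{r(x)}{\pi_A(x)}\int_{|u|\ge r(x)/10}p(u/2)\,\pi_A(x+u)\,du=0. \tag{6}$$

*Then, as $A\to\infty$, the Bayes rule of $\pi_A$ satisfies*

$$G(\theta)=-I\big\{2\Delta\log\pi_A(\theta)+|\nabla\log\pi_A(\theta)|^2\big\}+o\big(r(\theta)^{-2}\big),$$

*uniformly in $\theta$ and in all $\alpha$ for which (A2) holds.*

**Proof.** See the Appendix. □

Put $b(r)=-rw'(r)/w(r)\geq0$ and $t=|\theta|^2/r^2\in[0,1]$. Direct differentiation gives

$$-r^2\big\{2\Delta\log\pi_A+|\nabla\log\pi_A|^2\big\}=2bd-t(4b+b^2-2rb')\ \ge\ b(2d-4-b)-2r|b'|. \tag{7}$$

The constant $I$ is positive and continuous in $\alpha\in[0,1]$. So if the right side of (7) is bounded below by a positive constant, then for large $A$ we have $G(\theta)>0$ for every $\theta$ and every $\alpha$ satisfying (A2).

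**Theorem 1 (Proper priors).** *Let $s\ge0$, $d>4+s$ and $E|U|^{1+s}<\infty$. There is a spherically symmetric probability density $\pi$ with $\int|\theta|^s\pi(\theta)\,d\theta<\infty$ such that, for every $\alpha$ satisfying (A2), $\hat q_\pi$ is admissible and has smaller risk than $\hat q_{mre}$ at every $\theta$.*

**Proof.** The moment assumption says that $h(\tau)=e^{(d+s+1)\tau}p(e^\tau/20)$ is integrable on $\mathbb R$. For a small $\delta>0$, set

$$a(t)=\int_{\mathbb R}\frac{h(\tau)}{\cosh(\delta(t-\tau))}\,d\tau,\qquad w(r)=r^{-d-s}a(\log r).$$

Then $a$ is integrable and $|a^{(i)}|\le C\delta^ia$ for $i\le3$. Thus (5) holds, $b=d+s+O(\delta)$ and $rb'=O(\delta^2)$. Since $d+s<2d-4$, we can fix $\delta$ so that $w$ decreases and the right side of (7) is bounded below by a positive constant.

In polar coordinates,

$$\int r(\theta)^s\pi_A(\theta)\,d\theta\le C\int_{\log A}^\infty a(t)\,dt.$$

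So $\pi_A$ has the required moment, and $\|\pi_A\|_1\to0$. Monotonicity of $p$ gives $a(t)\ge c\int_{t-1}^th\ge ch(t)$, that is,

$$w(r)\ge c\,r\,p(r/20). \tag{8}$$

The integral in (6) is at most $p(r(x)/20)\|\pi_A\|_1$. By (8), the supremum in (6) is at most $C\|\pi_A\|_1$, which tends to zero. Take $A$ large, normalize $\pi_A$, and apply Propositions 1 and 3. □

**Theorem 2 (Priors of Student form).** *Let $d\ge3$, $E|U|<\infty$ and $d-2<b<2d-4$. Suppose either that $b<d$, or that $b>d$ and $p(u)=O(|u|^{-b-1})$. For all large $A$ and every $\alpha$ satisfying (A2), the Bayes rule of*

$$\pi(\theta)=(A^2+|\theta|^2)^{-b/2}$$

*is admissible and has smaller risk than $\hat q_{mre}$ at every $\theta$. The choice $b=d-3/2$ is available for every $d\ge3$.*

**Proof.** Condition (5) holds, and the right side of (7) is a positive constant. If $b>d$, then (8) holds and $\|\pi_A\|_1\to0$, so the preceding proof applies.

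Let $b<d$, and write $r=r(x)$. Split the integral in (6) according to whether $r(x+u)\ge r$. It is at most

$$C\pi(x)P(|U|\ge r/20)+Cp(r/20)\,r^{d-b}=o(\pi(x)/r),$$

by Lemma 1(a). This proves domination.

For admissibility we use the method of Blyth (1951). Fix $A$ large. Let $\pi_*$ be the integrable prior constructed in Theorem 1 with $s=0$. Its integrability and properties (5) and (6) do not require $d>4$. Put $\pi_n=\min(\pi,n\pi_*)$, and let $N_n,m_n,g_n$ be the corresponding functions.

On $B(x,r/10)$, the function $\log\pi_n$ is Lipschitz with constant $C/r$. Applying (6) to whichever of $\pi$ and $n\pi_*$ is smaller at $x$, we obtain, uniformly in $n$,

$$E|\pi_n(x+U)-\pi_n(x)|\le C\pi_n(x)/r.$$

Hence $\|N_n-\pi_n\mu\|+|m_n-\pi_n|\le C\pi_n/r$. As $g_n$ is uniformly bounded, it follows that $\|g_n\|\le C/r$ and $m_n\le C\pi$. Also $g_n\to g_\pi$ and $m_n\to m$ pointwise.

If the risk of $g$ is nowhere larger than that of $g_\pi$, then (2) gives

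$$\int m_n\|g-g_n\|^2\le\int m_n\|g_\pi-g_n\|^2.$$

The right side tends to zero by dominated convergence, since $\pi/r^2$ is integrable for $b>d-2$. Fatou's lemma gives $g=g_\pi$ almost everywhere. □

### 3.2. The tails of a minimax prior

In this subsection $\alpha$ is fixed, $\pi$ is an arbitrary probability measure whose Bayes rule is minimax, and $g=g_\pi$. Constants may depend on $\pi$. We first show that $g$ is small on average in every large ball.

**Lemma 2.** *For all $z\in\mathbb R^d$ and $R\ge1$,*
$$\int_{B(z,R)}\|g\|^2\le CR^d\lambda(R)^2.$$

**Proof.** Let $S<\infty$ be the supremum of the left side over $z$. Take $0\le\rho\le1$, equal to one on $B(z,2R)$, zero outside $B(z,3R)$, and Lipschitz with constant $1/R$. On $B(z,R)$ we have $E\rho(x+U)\ge P(|U|\le1)>0$.

The function $\rho(\cdot+u)-\rho$ is bounded in absolute value by $\min(1,|u|/R)$. It is supported in two balls of radius $3R$, over which $\int\|g\|\le C(R^dS)^{1/2}$. Since $EZ(U)=0$ and (4) is nonnegative, $S\le C\lambda(R)(R^dS)^{1/2}$. □

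Define a measure $Q_x$ by

$$\int\varphi\,dQ_x=\frac1{m(x)}\int(p\varphi)(\theta-x)\,\pi(d\theta).$$

For $\alpha>0$ it is the posterior law of $U$, and for $\alpha=0$ it is a multiple of that law. For $v\in L^2$,

$$\int(f*v)\,dQ_x=\langle\mu+g(x),v\rangle=\int(f*v)\,p+\langle g(x),v\rangle. \tag{9}$$

Taking $v=\Phi(z)$ gives $Q_x(B(z,1))\le C$, uniformly in $x$ and $z$.

**Lemma 3.** *For each $\varphi\in C_c^\infty$ and $M\ge1$,*

$$\Big|\int\varphi\,dQ_x-\int\varphi p\Big|\le C_{\varphi,M}\,\{\log(2+1/\|g(x)\|)\}^{-M}.$$

**Proof.** Cut off the Fourier transform of $\varphi$ smoothly at frequency $T\ge1$, and call the resulting function $\varphi_T$. By Lemma 1(b), $\varphi_T=f*v$ with $\|v\|\le Ce^{CT^2}$. Since $\varphi$ is a Schwartz function,

$$|\varphi(u)-\varphi_T(u)|\le CT^{-2M}(1+|u|)^{-d-1}.$$

By (9) and the bound on unit balls, the difference in the lemma is at most $Ce^{CT^2}\|g(x)\|+CT^{-2M}$. For small $\|g(x)\|$, take $T^2$ to be a small multiple of $\log(1/\|g(x)\|)$, letting $T\to\infty$ if $g(x)=0$. Otherwise take $T=1$. □

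**Lemma 4.** *There is $K\ge1$ such that $m(x)\le C\pi(B(x,K))$ for all $x$. For every $K'$, we also have $\pi(B(x,K'))\le C_{K'}m(x)$. Consequently $m(x')\le Cm(x)$ whenever $|x-x'|\le1$.*

**Proof.** The second assertion follows from $Q_x(B(0,K'))\le C_{K'}$ and $p(K')>0$.

By Lemma 3, applied to a bump supported in the unit ball, we have $m(z)\le C\pi(B(z,1))$ whenever $\|g(z)\|$ is small enough. By Lemma 2, there is $R$ such that every ball of radius $R$ contains such a point.

Given $x$, consider the $2d$ points at distance $2\sqrt d\,R$ from $x$ along the coordinate axes. Choose points $z_1,\dots,z_{2d}$ of the above kind within distance $R$ of them. For every $\theta$, some $i$ satisfies $(\theta-x)\cdot(z_i-x)\ge R|\theta-x|$. This $z_i$ is closer to $\theta$ than $x$ is, once $|\theta-x|$ exceeds a constant $K_0$. Hence

$$p(\theta-x)\le\sum_ip(\theta-z_i)+p(0)1_{\{|\theta-x|\le K_0\}}.$$

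It follows that $m(x)\le\sum_im(z_i)+C\pi(B(x,K_0))\le C\pi(B(x,K))$ for a suitable $K$. For $\alpha=0$ we use here that $\|N(x)\|=\|\int p(\theta-x)\Phi(\theta)\pi(d\theta)\|$, with a nonnegative integrand. The last assertion follows from the first two. □

When $E|U|<\infty$, put $V(x)=(\langle g(x),e_i\rangle/I)_{i\le d}$. Let $F(t)$ and $\Lambda(t)$ be the means of $x\cdot V(x)$ and $\log m(x)$ over the sphere $|x|=e^t$. Fix a smooth, even $\psi\ge0$, supported in $[-1,1]$ and nonincreasing on $[0,1]$, with $\sum_{j\in\mathbb Z}\psi(t-j)=1$.

For a normal mean, the Bayes correction is exactly $\nabla\log m$. The next lemma replaces that identity by an averaged one with summable errors.

**Lemma 5.** *If $E|U|<\infty$, then for all integers $j\ge1$,*

$$\Big|\int\psi(t-j)F(t)\,dt+\int\psi'(t-j)\Lambda(t)\,dt\Big|\le Cj^{-2}.$$

**Proof.** See the Appendix. □

**Theorem 3 (Tail bound).** *If the Bayes rule of a probability measure $\pi$ is minimax, then $E|U|<\infty$ and $d\ge5$. Moreover, there is $c>0$ such that, for all large $R$,*

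$$\pi(|\theta|>R)\ \ge\ c\,\big\{R^{4-d}+E[\,|U|;\,|U|\ge8R\,]\big\}. \tag{10}$$

**Proof.** By Lemma 4, $m$ is integrable and

$$\int_{|x|\ge2R}m\le C\pi(|\theta|>R),\qquad R>K. \tag{11}$$

*Part 1: the moment condition.* By Lemma 1(b), a sufficiently wide centred Gaussian $\varphi$ has the form $f*v$ with $v\in L^2$. Apply (9) to $\varphi(\cdot+x)$ for $|x|\ge K$. Since $\pi(B(0,K))>0$, the left side is at least $cp(2x)/m(x)$. Also,

$$\int\varphi(u+x)p(u)\,du\le\varphi(x/2)+p(x/2)\|\varphi\|_1\le C/|x|\le C\lambda(|x|).$$

Therefore $p(2x)/m(x)\le C\{\|g(x)\|+\lambda(|x|)\}$. For $R\geq K$, Lemma 2 now gives

$$p(4R)\int_{R\le|x|<2R}\frac{dx}{m(x)}\le CR^d\lambda(R).$$

By the Cauchy–Schwarz inequality,

$$\int_{R\le|x|<2R}m\ \ge\ \frac{cR^dp(4R)}{\lambda(R)}\ \ge\ \frac{c\,P(4R\le|U|<8R)}{\lambda(R)}. \tag{12}$$

Since $\lambda(R)\le8\lambda(t)$ for $R\le t\le8R$, summing (12) over dyadic $R$ gives $E[1/\lambda(|U|)]<\infty$. Choose $t_0$ with $E[1/\lambda(|U|);|U|>t_0]\le1/2$. The two monotonicity properties of $\lambda$ imply $\min(t,|U|)\le t\lambda(t)/\lambda(|U|)$. Hence

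$$t\lambda(t)=E\min(t,|U|)\le t_0+\tfrac12t\lambda(t),$$

and so $E|U|\le2t_0$. Inserting $\lambda(R)\le C/R$ in (12), summing, and using (11) gives the second term of (10).

*Part 2: the dimension condition.* Lemma 2 now reads

$$\int_{B(z,R)}\|g\|^2\le CR^{d-2},\qquad\text{whence}\qquad\int_{B(z,R)}\|g\|\le CR^{d-1}. \tag{13}$$

Let $R_j=\exp(j)$, and define

$$\rho_j(x)=\frac{|x|^{2-d}\,\psi(\log|x|-j)}{|S^{d-1}|},\qquad D_j(x,u)=\rho_j(x+u)-\rho_j(x)-u\cdot\nabla\rho_j(x)1_{\{|u|\le R_j\}}.$$

By the symmetry of $U$,

$$E\rho_j(x+U)=\rho_j(x)+ED_j(x,U),$$

$$E[\rho_j(x+U)Z(U)]=\sum_i\partial_i\rho_j(x)\,e_i^{R_j}+E[D_j(x,U)Z(U)].$$

We have $|D_j(x,u)|\le CR_j^{2-d}\min(1,|u|^2/R_j^2)$, and $D_j(\cdot,u)$ is supported in two balls of radius $3R_j$. So (13) gives

$$\sum_{j\ge1}E\int\|g(x)\|\,|D_j(x,U)|\,dx\le C\,E\sum_{j\ge1}R_j\min(1,|U|^2/R_j^2)\le C\,E|U|.$$

Furthermore, $\int\|g\|\,|\nabla\rho_j|\le C$, and $\sum_j\|e_i-e_i^{R_j}\|<\infty$ by Lemma 1(d).

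Apply (4) to $\rho=\sum_{j=1}^J\rho_j$. Using the boundedness of $g$ and Bessel's inequality $\|g\|^2\ge I|V|^2$, we obtain

$$\int\rho|V|^2\le2\int V\cdot\nabla\rho+C,$$

with $C$ independent of $J$. Put $\eta(t)=\sum_{j=1}^J\psi(t-j)$, so that $\int\eta=J$. Polar coordinates and Jensen's inequality give

$$\int\eta F^2\le2\int F\,\{\eta'-(d-2)\eta\}+C.$$

The function $\eta'$ is supported in $[0,1]\cup[J,J+1]$, so $\int|F\eta'|\le C$ by (13). Thus $\int\eta\,(F+d-2)^2\le(d-2)^2J+C$. By Cauchy–Schwarz,

$$\int\eta F\ \ge\ -(d-2)J-\sqrt{(d-2)^2J^2+CJ}\ \ge\ -b_*J-C,\qquad b_*=\max(2d-4,1).$$

Summing Lemma 5 over $j\le J$ now yields

$$\int_J^{J+1}(-\eta')\,\Lambda\ \ge\ -b_*J-C.$$

On $[J,J+1]$, the function $-\eta'$ is a probability density, bounded uniformly in $J$. Jensen's inequality gives

$$\int_{R_J\le|x|\le R_{J+1}}m\ \ge\ cR_J^{\,d-b_*}.$$

Since $m$ is integrable, $b_*>d$, which means $d\ge5$. Then $d-b_*=4-d$, and (11) gives the first term of (10). □

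**Remark 2.** Part 1 quantifies the conflict between a heavy-tailed likelihood and a lighter prior studied by Dawid (1973). After a distant observation $x$, the posterior keeps weight of order $p(x)/(p*\pi)(x)$ near the origin. This costs about the square of that weight, whereas shrinkage can repay only about $|x|^{-2}$ when the mean is finite. The marginal density must therefore be at least of order $|x|p(x)$ on average.

### 3.3. The exact condition

**Theorem 4.** *Let $\alpha\in[0,1]$ and $s\ge0$, and assume (A1) and (A2). There is a probability measure $\pi$ with $\int|\theta|^s\pi(d\theta)<\infty$ whose Bayes predictive density is minimax under (1) if and only if*

$$d>4+s\qquad\text{and}\qquad E|X-\theta|^{1+s}<\infty.$$

**Proof.** Sufficiency is Theorem 1. Necessity for $s=0$ is Theorem 3. For $s>0$, multiply (10) by $R^{s-1}$ and integrate over large $R$. The first term forces $s<d-4$, and the second forces $E|U|^{1+s}<\infty$. □

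**Example 2 (Normal model).** Let $X\sim\mathcal N_d(\theta,\sigma_x^2I_d)$ and $Y\sim\mathcal N_d(\theta,\sigma_y^2I_d)$, with any given variances. For each $\alpha$, proper Bayes minimax rules exist exactly when $d\ge5$. Any Student prior with fewer than $d-4$ degrees of freedom and a sufficiently large scale works for all $\alpha$ at once. For $d=3,4$, Theorem 2 gives admissible minimax rules from improper priors.

**Example 3 (Student model).** Let $p$ be Student with $\nu$ degrees of freedom, and let $q$ be normal or Student. A minimax prior distribution with a finite moment of order $s\geq0$ exists exactly when

$$s<\min(d-4,\ \nu-1).$$

For $\nu\le1$, which includes the Cauchy case, no proper Bayes rule is minimax in any dimension. For $1<\nu<d-3$, Theorem 2 with $b=d+\nu-1$ shows that a sufficiently wide Student prior with $\nu-1$ degrees of freedom gives a minimax rule. Its tail probability has order $R^{1-\nu}$, which by (10) is the smallest possible order.

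## 4. Conclusion and perspectives

Under (A1) and (A2), two separate constraints limit how concentrated a minimax prior can be. One depends on the dimension and gives the classical threshold of five. The other requires the observation to have one more finite moment than the prior. Neither depends on $\alpha$ or on $q$, and together they are sufficient.

The proofs give no numerical value for the scale $A$, and finding the smallest workable scale would be useful in practice. Models with an unknown scale, and independent heavy-tailed samples that do not reduce to one vector, are not covered here.

## 5. Appendix

### 5.1. Proof of Proposition 3

Write $\pi=\pi_A$ and $g=g_\pi$. Fix $\theta$, and put $r=r(\theta)$ and $L=r/16$. All remainders below are uniform in $\theta$ and in $x\in B(\theta,L)$ as $A\to\infty$. They are also uniform in $\alpha$, because their constants depend on $f$ only through $\|f\|$ and $\|\mu\|$.

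Since $r\ge A$ and $E|U|<\infty$,

$$P(|U|>L/2)=o(r^{-1}),\qquad E[|U|;|U|>L]=o(1),\qquad E[|U|^2;|U|\le4L]=o(r). \tag{14}$$

By (5), on $B(\theta,5L)$ the function $\pi$ is comparable to $\pi(\theta)$, and $|\nabla^i\pi|\le C\pi r^{-i}$ for $i\le3$.

*Step 1: near and far parts.* Let $0\leq\omega\leq1$ be a smooth radial cutoff, equal to one on $B(0,2)$ and zero outside $B(0,4)$. Put $p_1=p\,\omega(\cdot/L)$ and $p_2=p-p_1$. Then $N=N_1+N_2$, where $N_i(x)=\int p_i(u)\pi(x+u)\Phi(u)\,du$.

Since $2L\ge r(x)/10$, Lemma 1(a) and (6) give

$$\int(p_2+r|\nabla p_2|)(u)\,\pi(x+u)\,du=o(\pi/r). \tag{15}$$

In particular $\|N_2\|=o(\pi/r)$. Taylor's formula and (14) give, at $x$,

$$N_1=\pi\mu+\sum_i\partial_i\pi\,e_i+o(\pi/r),\qquad\partial_jN_1=\partial_j\pi\,\mu+\sum_i\partial_i\partial_j\pi\,e_i+o(\pi/r^2). \tag{16}$$

*Step 2: the normalizer.* We claim that

$$m=\pi+o(\pi/r),\qquad\nabla m=\nabla\pi+o(\pi/r^2). \tag{17}$$

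For $\alpha>0$, the contribution of $p_1$ is expanded as in (16), with $\Phi$ replaced by $1$. The linear terms vanish because $EU=0$. The other contribution is $\int p_2(t-x)\pi(t)\,dt$, and (15) controls both it and its gradient.

For $\alpha=0$, (16) and $\langle e_i,\mu\rangle=0$ give

$$\|N_1\|^2=\|\mu\|^2\pi^2+o(\pi^2/r),\qquad\nabla\|N_1\|^2=2\|\mu\|^2\pi\nabla\pi+o(\pi^2/r^2).$$

The difference $\|N\|^2-\|N_1\|^2$ equals

$$2\iint p_1(u)\pi(x+u)k(x+u-t)p_2(t-x)\pi(t)\,du\,dt+\iint k(t-t')p_2(t-x)p_2(t'-x)\pi(t)\pi(t')\,dt\,dt'.$$

This is $o(\pi^2/r)$ by (15). A derivative in $x$ that falls on $\pi(x+u)$ or on $p_2$ improves the bound by a factor $C/r$. So does one that falls on $k$, by Lemma 1(b) and the estimate

$$\int p(u)|u-z|^{-1}du\le C/|z|,$$

used with $z=t-x$ and $|z|\ge2L$. This estimate follows from Lemma 1(a) by splitting at $|u-z|=|z|/2$. Thus (17) holds.

Put $g_1=N_1/m-\mu$, so that $g=g_1+N_2/m$. From (16) and (17),

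$$g_1=\sum_i(\partial_i\log\pi)\,e_i+o(r^{-1}),\qquad\partial_jg_1=\sum_i(\partial_i\partial_j\log\pi)\,e_i+o(r^{-2}). \tag{18}$$

Since $\theta$ was arbitrary, we also have $\|g(z)\|\le C/r(z)$ for every $z$.

*Step 3: the risk.* The event $|U|>L$ contributes to (3), in absolute value, at most

$$C\int_{|u|>L}\frac{p(u)}{r(\theta-u)}\,du\le\frac CrP(|U|>L)+Cp(L)\int_{|z|<r}\frac{dz}{|z|}=o(r^{-2}).$$

Now let $|u|\le L$. For $|u'|\ge2L$, Lemma 1(b) gives

$$|\langle\Phi(u'),Z(u)\rangle|=|k(u'-u)-Ek(u'-U)|\le C(1+|u|)/r.$$

By (15), it follows that $\langle(N_2/m)(\theta-u),Z(u)\rangle=(1+|u|)\,o(r^{-2})$. From (18),

$$g_1(\theta-u)=g_1(\theta)-\sum_{i,j}u_j\,\partial_i\partial_j\log\pi(\theta)\,e_i+|u|\,o(r^{-2})+O(|u|^2r^{-3}),$$

$$\|g(\theta-u)\|^2=I|\nabla\log\pi(\theta)|^2+o(r^{-2})+O(|u|r^{-3}).$$

Finally, (14) gives $E[Z(U);|U|\le L]=o(r^{-1})$ and $E[U_jZ(U);|U|\le L]=e_j+o(1)$. Substituting these relations in (3), and using (14) once more for the remainders, proves the proposition. □

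### 5.2. Proof of Lemma 5

Let $R=\exp(j)$, and let $\operatorname{av}$ denote the average over the annulus $|\log|x|-j|\le1$. It suffices to find a positive $C^1$ function $n$, depending on $j$, such that

$$\operatorname{av}|V-\nabla\log n|\le Cj^{-2}/R,\qquad\operatorname{av}|\log(n/m)|\le Cj^{-2}. \tag{19}$$

Indeed, the spherical mean of $x\cdot\nabla\log n$ is the derivative in $t=\log|x|$ of the spherical mean of $\log n$. Integration by parts then gives the lemma.

*Step 1: an exact gradient.* Put $\ell=j^{4/\gamma}$, so that $\|e_i-e_i^\ell\|\le Cj^{-4}$. Define

$$\zeta(u)=1_{\{|u|\le\ell\}}\int_{|u|}^\ell tp(t)\,dt,\qquad\Omega=\frac{k*\zeta}I,\qquad\chi(u)=-\int_{|u|}^\infty p(t)\,\Omega'(t)\,dt.$$

All three functions are radially nonincreasing. We have $\|\zeta\|_1=E[|U|^2;|U|\le\ell]/d\le C\ell$, and

$$0<\chi\le p\,\Omega,\qquad-\partial_i\chi(u)=p(u)\langle\Phi(u),e_i^\ell\rangle/I,\qquad\int\chi=\langle e_1,e_1^\ell\rangle/I=1+O(j^{-4}).$$

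The last identity comes from $\int\chi=-\int u_1\partial_1\chi$.

Let $n(x)=\int\chi(\theta-x)\,\pi(d\theta)$. Since $\langle\mu,e_i^\ell\rangle=0$,

$$\nabla n=mW,\qquad W_i=\langle g,e_i^\ell\rangle/I,\qquad|W-V|\le Cj^{-4}\|g\|. \tag{20}$$

Increasing $\ell$ adds a radially nonincreasing function to $\zeta$, and hence increases $\chi$. So $\chi\ge c$ on $B(0,K)$ uniformly in $j$, and Lemma 4 gives $n\ge cm$. Consequently

$$|\log(n/m)|+|1-m/n|^2\le C|n/m-1|.$$

By (13), (20) and Cauchy–Schwarz, both bounds in (19) will follow from

$$\operatorname{av}|n/m-1|\le Cj^{-4}. \tag{21}$$

*Step 2: a local average of the prior.* Fix a probability density $h\in C_c^\infty$ that vanishes near the origin and is positive on some closed ball of radius $K$. Put $n_0(x)=\int h(\theta-x)\,\pi(d\theta)$. By Lemma 4, $cm\le n_0\le Cm$.

Apply Lemma 3 to $h/p$ and to $(\partial_ih)/p$. By (13), the set where $\|g\|>R^{-1/2}$ occupies a fraction at most $C/R$ of any ball of radius $3R$. Hence, for every $M$,

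$$\operatorname{av}\big(|n_0/m-1|+|\nabla\log n_0|\big)\le C_Mj^{-M}, \tag{22}$$

and the same bound holds over every translate of the annulus.

For $v\ge0$ in $L^2$, Fubini's theorem and Lemma 4 also give

$$\int p(z)(f*v)(z)\,n_0(x+z)\,dz=\int h(z)\langle N(x+z),v\rangle\,dz\le C\|v\|\,m(x). \tag{23}$$

*Step 3: proof of (21).* Since $\int\chi(z)n_0(x+z)\,dz=\int h(z)n(x+z)\,dz$,

$$\begin{aligned}n(x)-m(x)={}&\int h(z)\{n(x)-n(x+z)\}\,dz+\int\chi(z)\{n_0(x+z)-n_0(x)\}\,dz\\&+\Big(\int\chi-1\Big)n_0(x)+\{n_0(x)-m(x)\}.\end{aligned}$$

Divide by $m(x)$ and average absolute values. The first term contributes $O(1/R)$, by (20), Lemma 4 and (13). The third and fourth contribute $O(j^{-4})$. We split the second at $|z|=\ell'$, where $\ell'=(\ell j^4)^{1/\gamma}$.

Let $\sigma$ be the uniform density on $B(0,\ell')$. For $|z|\ge\ell'$, the set $B(z,\ell')\cap B(0,|z|)$ contains a ball of radius $\ell'/2$. Therefore

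$$\chi(z)\le p(z)\Omega(z)\le2^dp(z)\,(\Omega*\sigma)(z).$$

Now $\Omega*\sigma=f*v$ with $v=\zeta*f*\sigma/I$, and Lemma 1(c) gives $\|v\|\le C\ell\,\ell'^{-\gamma}=Cj^{-4}$. By (23) and $\int p\,(f*v)=\langle\mu,v\rangle$, the region $|z|\ge\ell'$ contributes $O(j^{-4})$.

For the inner region, (23) with $v=f*\zeta/I$ gives $\int\chi(z)n_0(x+z)\,dz\le C\ell\,m(x)$. This implies the pointwise bound

$$\chi(z)\max\{n_0(x+z),n_0(x)\}\le C\ell\,m(x).$$

To see this for $\chi(z)n_0(x+z)$ with $|z|\ge1$, restrict the integral to the ball of radius $1/2$ that lies inside $B(0,|z|)$ and touches $z$, and use the monotonicity of $\chi$ and Lemma 4. The remaining cases follow from $\chi\le C\ell$ and Lemma 4.

Finally, use $|a-a'|\le\max(a,a')\,|\log a-\log a'|$, and integrate $\nabla\log n_0$ along the segment from $x$ to $x+z$. By (22), the region $|z|<\ell'$ contributes at most $C_M\,\ell\,\ell'^{\,d+1}j^{-M}$. Both $\ell$ and $\ell'$ are fixed powers of $j$, so this is $O(j^{-4})$ for $M$ large. This proves (21) and the lemma. □
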